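\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\MAI}{\mathrm{MAI}}

\title{A Direct Proof of the 1.5-Approximation for Maximum Age-of-Information in Metric Piggyback Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{Maximum Age-of-Information} (MAI) of a patrolling drone measures how stale a packet can be when the drone delivers it to the server.
Lin, G\"unzel, and Chen studied this quantity for one drone, symmetric travel times obeying the triangle inequality, and routes that visit each node once per round.
They showed that the decision problem is NP-Complete and that two algorithms, \emph{Shortest Round Trip Time} and \emph{Edge Enforcement}, have approximation ratio $1.5$.

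In this work, we give a shorter, self-contained proof of the approximation theorem in the same model.
If a route spends time $a$ on its first edge and time $b$ on the rest, then its MAI is $a+2b$, while every Christofides route has MAI at most $a+3b$.
The proof keeps the classical tree and matching estimates, but needs neither an optimal traveling salesman tour nor a lower bound on the optimal MAI.
We also shorten the proofs for NP-Completeness and for Edge Enforcement.
Separately, we show that the ratio $1.5$ of Edge Enforcement is tight for general metrics, which those authors left open.
\end{abstract}

\section{Introduction}

Sensors in the Internet of Things are often deployed far from any network infrastructure.
A Piggyback network reaches them with a mobile node, such as a drone, that picks up their data and carries it to a server.
When the sensors keep producing data, the drone repeats a patrol, and the order of its visits determines how old the data is on delivery.

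Lin, G\"unzel, and Chen~\cite{LGC} formalized this as the \emph{AoI-aware route planning problem}, where AoI stands for Age-of-Information.
A single drone moves in a metric and visits every node once per round, and the goal is to minimize the \emph{Maximum Age-of-Information} (MAI).
They proved that the decision version is NP-Complete.
Their main approximation theorem~\cite[Theorem~4]{LGC} states that the Christofides algorithm, which they use under the name \emph{Shortest Round Trip Time} (SRTT), comes within a factor $1.5$ of the optimal MAI.
From it they deduced the same guarantee for a second algorithm, \emph{Edge Enforcement} (Enforced).

Their proof, the only earlier one that we know of, passes through a second optimization problem.
It bounds the MAI of the algorithm from above and the optimal MAI from below, both in terms of an optimal traveling salesman tour and a minimum spanning tree.
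It then compares the tour with the tree to estimate the quotient of the two bounds.
The bound on the matching is cited.

In this work, we remove this detour by charging the algorithm directly to an arbitrary competing route.
The original proof is already short, and the combinatorial steps that remain in ours are those of Christofides~\cite{Chr} and Serdyukov~\cite{Ser}.
What we show is that these steps alone suffice.

The contributions, all in the model of~\cite{LGC}, are the following:
\begin{itemize}
\item In Section~\ref{sec:problem}, we obtain NP-Completeness from the textbook Hamiltonian Circuit reduction, without an auxiliary node.
\item In Section~\ref{sec:srtt}, we prove the ratio $1.5$ of SRTT, including the bound on the matching, by combining three inequalities. This is the main proof of the paper.
\item In Section~\ref{sec:enforced}, we deduce the ratio $1.5$ of Enforced without comparing its output to that of SRTT. We then give one family of metric instances on which the ratios of both algorithms tend to $1.5$, however ties are broken.
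\end{itemize}
Section~\ref{sec:eval} compares the two proofs step by step.

\section{Background and Related Works}

\subsection{Piggyback Networks}

We refer to~\cite{LGC} for the literature on throughput in Piggyback networks.
For data freshness, Liu et al.~\cite{Liu} considered a single collection flight.
They observed that the first node visited supplies the oldest data, so that the best flight is a shortest Hamiltonian path ending at the server.
Lin et al.~\cite{LGC} considered recurrent data generation, in which a packet may also wait a full round to be picked up.
The model, both algorithms, and Equation~\eqref{eq:mai} below are due to them.

\subsection{Path Planning Problems}

For the metric \emph{Traveling Salesman Problem} (TSP), Christofides~\cite{Chr} and Serdyukov~\cite{Ser} independently obtained the ratio $1.5$ by adding a matching to a minimum spanning tree; see~\cite{vBS} for the history.
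We reuse their idea of splitting a tour into two matchings.
Bounding the tree by a Hamiltonian path is also standard.
It appears in Hoogeveen's analysis of the path variants~\cite{Hoo}, and it underlies the lower bound in~\cite{LGC}.

Cornu\'ejols and Nemhauser~\cite{CN} gave tight instances for the Christofides algorithm, and Lin et al.\ used a zigzag instance of this classical kind for SRTT.
Our tight instance joins many zigzags at the server.

\section{System Model}

We recall the model of~\cite{LGC} and then derive the one formula for the MAI that we need.

\subsection{System Components}

The system is a complete graph on a server $v_0$ and $N\geq 1$ data nodes.
The travel times $t(u,v)$ are nonnegative and symmetric, and they satisfy the triangle inequality.
We write $t(X)$ for the total weight of an edge set $X$.

A \emph{route} $R=(v_0,v_{R,1},\ldots,v_{R,N},v_0)$ lists each data node exactly once, and the drone repeats it without pausing.
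Its length is the \emph{round trip time} $T_R$.
We split this time into the first edge and the rest:
\[
a_R=t(v_0,v_{R,1}),\qquad b_R=T_R-a_R .
\]

\subsection{Age-of-Information}

Let $T_R(i,0)$ be the time along $R$ from $v_{R,i}$ to the server.
A packet that just misses the drone at $v_{R,i}$ waits for time $T_R$ and is then carried for time $T_R(i,0)$.
The MAI is accordingly defined by
\[
\MAI_R=\max_{1\leq i\leq N}\bigl(T_R+T_R(i,0)\bigr).
\]
The remaining time $T_R(i,0)$ is largest at $i=1$, where it equals $b_R$. Hence
\begin{equation}\label{eq:mai}
\MAI_R=a_R+2b_R=2T_R-a_R .
\end{equation}

\section{AoI-Aware Route Planning}

We treat hardness, SRTT, and Enforced in turn.
The main proof, in Section~\ref{sec:srtt}, uses only Equation~\eqref{eq:mai} from the preceding text and can be read first.

\subsection{Problem Definition}\label{sec:problem}

The \emph{AoI-aware route planning problem} asks for a route of minimum MAI.
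In its decision version, the input consists of rational travel times and a rational threshold.

\begin{thm}[{\cite[Theorem 2]{LGC}}]\label{thm:np}
It is NP-Complete to decide whether some route has MAI at most the threshold.
\end{thm}
\begin{proof}
A route is a certificate that can be checked by Equation~\eqref{eq:mai}.
For hardness, we use the usual reduction for the TSP~\cite{GJ} from the NP-Complete problem of deciding whether an undirected graph $H$ has a Hamiltonian circuit~\cite{Karp}.
Let $H$ have $N+1\geq3$ vertices, and call any one of them the server.
Assign time $1$ to the edges of $H$ and time $2$ to all other pairs; this is a metric.
Every route satisfies $a_R+2b_R\geq 1+2N$, with equality exactly when all its edges lie in $H$.
So the threshold $2N+1$ can be met if and only if $H$ has a Hamiltonian circuit.
\end{proof}

\subsection{Shortest Round Trip Time}\label{sec:srtt}

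A spanning tree $F$ has a positive even number of odd-degree nodes.
We say that a route is \emph{built from $F$} if it results from the following steps, with any choices:
\begin{enumerate}
\item Take a minimum-weight perfect matching $M$ on the odd-degree nodes of $F$.
\item Take an Eulerian circuit of the multigraph $F+M$, which is connected and has only even degrees.
\item Skip all but one occurrence of each node, and follow the resulting circuit from $v_0$ in either direction.
\end{enumerate}
SRTT builds a route from a minimum spanning tree, choosing the direction with the longer first edge.

\medskip
\noindent\textbf{\textit{Approximation Ratio}}:
Quoting the TSP guarantee $T_R\leq1.5\,T_Q$ against a competing route $Q$ would only bound $2T_R$ by $3a_Q+3b_Q$, which overcharges the first edge of $Q$.
That edge is not needed to pay for the tree.

\begin{thm}\label{thm:main}
If $R$ is built from a minimum spanning tree, then every route $Q$ satisfies
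\[
\MAI_R\;\leq\; a_Q+3b_Q\;\leq\;1.5\cdot\MAI_Q .
\]
In particular, SRTT has approximation ratio $1.5$.
\end{thm}
\begin{proof}
Let $F$ and $M$ be the tree and the matching used for $R$.
Without its first edge, $Q$ is a spanning tree, so
\begin{equation}\label{eq:tree}
t(F)\leq b_Q .
\end{equation}
The odd-degree nodes of $F$ cut the circuit $Q$ into an even number of arcs.
Color the arcs alternately red and blue.
The arcs of either color pair up these nodes, so by the triangle inequality and the minimality of $M$, each color has length at least $t(M)$. Thus
\begin{equation}\label{eq:matching}
2t(M)\leq a_Q+b_Q .
\end{equation}
Skipping nodes does not lengthen a circuit, so
\begin{equation}\label{eq:skip}
T_R\leq t(F)+t(M).
\end{equation}
Together with Equation~\eqref{eq:mai}, these give
\begin{align*}
\MAI_R\leq 2T_R&\leq a_Q+3b_Q\\
&\leq 1.5\,(a_Q+2b_Q)=1.5\cdot\MAI_Q .\qedhere
\end{align*}
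\end{proof}

\subsection{Edge Enforcement}\label{sec:enforced}

Prim's algorithm~\cite{Prim} grows a tree by repeatedly adding a lightest edge that leaves it.
Started from a single node, it yields a minimum spanning tree, however ties are broken.

For each data node $v$, Enforced starts Prim's algorithm from the edge $v_0v$ to obtain a spanning tree $F_v$.
It builds from $F_v$ a route beginning with this edge, and takes this route and its reversal as candidates.
The output is a candidate of minimum MAI over all $v$.

\medskip
\noindent\textbf{\textit{Approximation Ratio}}:
It suffices to apply Theorem~\ref{thm:main} to one candidate.

\begin{cor}[{\cite[Theorem 6]{LGC}}]\label{cor:enforced}
The MAI of the route returned by Enforced is at most $1.5$ times the optimum.
\end{cor}
\begin{proof}
If $v$ is a data node nearest to $v_0$, then $v_0v$ is a valid first step of Prim's algorithm from $v_0$.
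Hence $F_v$ is a minimum spanning tree, and Theorem~\ref{thm:main} applies to its candidates.
\end{proof}

\medskip
\noindent\textbf{\textit{Tightness}}:
The guarantees are now proved, and the rest of this section is an additional result.
Lin et al.\ gave the lower bound $1.375$ for the ratio of Enforced and left the tightness of $1.5$ open.
We use an instance with many arms, only one of which can benefit from the enforced edge.

\begin{thm}\label{thm:tight}
For every $m\geq2$, there is a metric instance with $m^2$ data nodes on which the optimal MAI is at most $2(m+1)(m+2)$, while every execution of SRTT or Enforced returns a route with MAI at least $3m^2-4m$.
Hence the worst-case ratio of each algorithm over all metrics is exactly $1.5$.
\end{thm}
\begin{proof}
Take $m$ arms, each of the form $u_0,u_1,\ldots,u_m$, that share only the node $u_0=v_0$.
Let
\[
f(d)=\lceil d/2\rceil+d/m .
\]
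The time between nodes with indices $i$ and $j$ is $f(|i-j|)$ on the same arm and $f(i)+f(j)$ on different arms.
Since $f$ is increasing and subadditive with $f(0)=0$, each arm is a metric, and joining the arms at $v_0$ in this way again gives a metric.

\emph{A good route.}
Serve each arm by going out through the odd indices and returning to $v_0$ through the even ones.
This takes $m+1$ steps of time at most $f(2)=1+2/m$ each.
Serving all arms and skipping the intermediate visits to $v_0$ gives a route $Q$ with
\[
\MAI_Q\leq2T_Q\leq 2(m+1)(m+2).
\]

\emph{The trees.}
The edges $u_{i-1}u_i$ of all arms form a spanning tree $S$.
They have weight $f(1)$, and all other edges are heavier.
Therefore $S$ is the unique minimum spanning tree, and every edge chosen by Prim's rule belongs to $S$.
Any tree $F$ used by either algorithm thus lies in $S\cup\{v_0v\}$ for some data node $v$.
On each of the $m-1$ arms not containing $v$, the tree $F$ must consist of the whole path $u_0,u_1,\ldots,u_m$.

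\emph{The routes.}
Let $R$ be built from $F$, and fix one of these $m-1$ arms.
Among its data nodes only $u_m$ is matched, so all of $u_1,\ldots,u_m$ have degree two in $F+M$.
They occur once each in the Eulerian circuit and are consecutive there.
Hence $R$ contains the path $u_1,\ldots,u_m$ or its reversal.

Now insert $v_0$ into every edge of $R$ that joins data nodes of different arms, which does not change the length.
Each of the $m-1$ arms is then served by its own loop from $v_0$, of length $mf(1)+f(m)\geq 3m/2$.
Since $a_R\leq f(m)\leq m$, Equation~\eqref{eq:mai} gives
\[
\MAI_R=2T_R-a_R\geq3m(m-1)-m=3m^2-4m .
\]
The quotient of the two bounds tends to $1.5$ as $m\to\infty$, matching Theorem~\ref{thm:main} and Corollary~\ref{cor:enforced}.
\end{proof}

\section{Evaluation}\label{sec:eval}

The algorithms are unchanged, so we compare the proofs and refer to~\cite{LGC} for experiments.

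\subsection{Steps Removed}

Table~\ref{tab:steps} lists the estimates in the two proofs for SRTT.
There, $W$ is the length of an optimal TSP tour and $\mathrm{OPT}$ is the optimal MAI.

\begin{table}[tb]
\centering
\caption{Estimates used in the two proofs for SRTT.}
\label{tab:steps}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Proof in \cite{LGC}} & \textbf{Theorem \ref{thm:main}}\\
\midrule
Tree & $t(F)\leq W$ & Inequality \eqref{eq:tree}\\
Matching & $2t(M)\leq W$, cited & Inequality \eqref{eq:matching}, proved\\
Skipping & $T_R\leq t(F)+t(M)$ & Inequality \eqref{eq:skip}\\
Lower bound & $\mathrm{OPT}\geq W+t(F)$ & not needed\\
Last step & $\frac{2t(F)+W}{t(F)+W}\leq1.5$ & $a_Q\geq0$\\
\bottomrule
\end{tabular}
\end{table}

The proof in~\cite{LGC} involves two optimal circuits, one for the TSP and one for the MAI.
It compares the tree with each of them, and it compares them with each other.
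Our proof uses one arbitrary circuit and compares the tree with it once.
The ratio is then read off from the coefficients of $a+3b$ and $a+2b$.

For Enforced, the argument in~\cite{LGC} shows that one iteration reproduces the route of SRTT.
This presumes that the two algorithms select the same tree, matching, Eulerian circuit, and shortcuts.
Corollary~\ref{cor:enforced} needs no such agreement.

\subsection{Steps That Remain}

Inequalities \eqref{eq:tree}--\eqref{eq:skip} are the three steps of the classical TSP analysis.
Some argument of that strength is unavoidable, because the guarantee for SRTT, taken over all its executions, implies the Christofides--Serdyukov bound.

To see this, let $C$ be a Christofides tour with tree $F$, and let $x$ be a leaf of $F$.
Add a server $v_0$ and a node $x'$, both at distance zero from $x$.
Extend $F$ by the path $x,v_0,x'$, and move the matching edge at $x$ to $x'$.
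The tree and the matching are still minimum, so SRTT may return $C$ with $x$ replaced by $x,v_0,x'$.
In either direction, this route has a first edge of weight zero and hence MAI equal to $2t(C)$.
Since $\mathrm{OPT}\leq2W$, the guarantee gives $t(C)\leq1.5\,W$.

\section{Conclusion}

For one drone that visits each node of a metric once per round, a route with MAI $a+2b$ bounds the MAI of every Christofides route by $a+3b$.
This proves the $1.5$-approximation theorem of Lin, G\"unzel, and Chen with the same three estimates that are needed for the TSP, and it gives the guarantee for Edge Enforcement at once.
The ratio is tight for both algorithms over general metrics.
Our instances do not settle the ratio of Edge Enforcement for points in the Euclidean plane.

\begin{thebibliography}{10}

\bibitem{LGC}
C.-C. Lin, M.~G\"unzel, and J.-J. Chen, ``Optimizing age-of-information in piggyback networks with recurrent data generation,'' arXiv:2505.14968, 2025.

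\bibitem{Chr}
N.~Christofides, ``Worst-case analysis of a new heuristic for the travelling salesman problem,'' Management Science Research Report 388, Carnegie-Mellon University, 1976.

\bibitem{Ser}
A.~I. Serdyukov, ``On some extremal walks in graphs'' (in Russian), \emph{Upravlyaemye Sistemy}, vol.~17, pp.~76--79, 1978.

\bibitem{Liu}
J.~Liu, X.~Wang, B.~Bai, and H.~Dai, ``Age-optimal trajectory planning for UAV-assisted data collection,'' arXiv:1804.09356, 2018.

\bibitem{vBS}
R.~van Bevern and V.~A. Slugina, ``A historical note on the 3/2-approximation algorithm for the metric traveling salesman problem,'' arXiv:2004.02437, 2020.

\bibitem{Hoo}
J.~A. Hoogeveen, ``Analysis of Christofides' heuristic: Some paths are more difficult than cycles,'' \emph{Operations Research Letters}, vol.~10, pp.~291--295, 1991.

\bibitem{CN}
G.~Cornu\'ejols and G.~L. Nemhauser, ``Tight bounds for Christofides' traveling salesman heuristic,'' \emph{Mathematical Programming}, vol.~14, pp.~116--121, 1978.

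\bibitem{GJ}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{Karp}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.

\bibitem{Prim}
R.~C. Prim, ``Shortest connection networks and some generalizations,'' \emph{Bell System Technical Journal}, vol.~36, pp.~1389--1401, 1957.

\end{thebibliography}

\end{document}
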